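# Peeling costs one dimension: size bounds for the specialized recursive deterministic perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The specialized algorithm of Tajine and Elizondo builds a recursive deterministic perceptron (RDP) by repeatedly cutting off patterns of one class with a hyperplane. We study how many intermediate neurons it needs under the best selection strategy, for noise-free problems in the unit cube of a fixed dimension $d\ge2$.

For classes at distance $\gamma$, the worst case is $\Theta(\gamma^{-(d+1)})$. For $n$ uniformly random patterns and a boundary of smoothness $\beta\in[1,2]$, with $d\ge3$, the worst case is $n^{d/(d+\beta)}$ up to a logarithmic factor. Both are the usual cell counts for dimension $d+1$. A single polynomial-time strategy, which is given neither $\gamma$ nor $\beta$, attains both upper bounds.

We also find the exponent of individual problems. Up to logarithmic factors, a $C^2$ boundary with two linearly separable closed components needs $n^{d/(d+2)}$ neurons, and a finite union of polytopes needs either a bounded number or $\sqrt n$. Finally, we show that the max–min strings used by Hanin and Sellke to build narrow ReLU networks have optimal length $\Theta(\varepsilon^{-(d+1)/\beta})$ for functions of smoothness $\beta\in[1,2]$.

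*Keywords:* Constructive algorithm; Linear separability; Max–min string; Mean width; Recursive deterministic perceptron; Threshold decision list

## 1. Introduction

The specialized algorithm of Tajine and Elizondo (1998, Table 2) separates any two disjoint finite classes. At each step it selects unselected patterns of one class that are linearly separable (LS) from the other patterns, and adds an intermediate neuron (IN) that recognizes them. We call this process *peeling*. It uses at most $n-1$ INs on $n$ patterns.

Its authors ask whether selecting a largest subset gives a minimal network, whether there are better strategies, and how the size of a network can be bounded below from the shape of the classes. We address these questions for the specialized algorithm in fixed dimension.

The exclusive-or problem illustrates the difficulty. Its four patterns need one IN. Now draw $n$ random patterns in a square, and label the four quadrants in the same alternating way. Two lines still describe the classes. However, neither line can be used at the start, because each has both classes on both sides. We prove that the best strategy then needs $\sqrt n$ INs, up to a logarithmic factor.

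Our results on the least number of INs are as follows. Labels are noise-free and $d\ge2$ is fixed. The last three rows concern $n$ uniformly random patterns in $[0,1]^d$, and their lower bounds have $n/\log n$ in place of $n$.

| Problem | Order of the least number of INs |
|---|---|
| Classes in $[0,1]^d$ at distance $\gamma$, worst case | $\gamma^{-(d+1)}$ |
| Boundary of smoothness $\beta\in[1,2]$, $d\ge3$, worst case | $n^{d/(d+\beta)}$ |
| Any $C^2$ boundary with two LS closed components | $n^{d/(d+2)}$ |
| Any finite union of open polytopes | $1$ or $n^{1/2}$ |

Dividing the cube into cells gives $\gamma^{-d}$ and $n^{(d-1)/(d-1+\beta)}$ in the first two rows. Thus, having to remove the cells from the outside replaces $d$ by $d+1$.

Peeling goes back to the multisurface method of Mangasarian (1968). The resulting classifiers are called threshold decision lists (Marchand and Golea, 1993). Anthony (2004) bounds their test error in terms of their length, which makes it important to know how long they must be.

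Exponential lower bounds on this length are known for Boolean functions as the dimension grows (Turán and Vatan, 1997; Chattopadhyay et al., 2019). They rest on monochromatic rectangles and do not give the rates above. In fixed dimension we know of no earlier lower bound, for margin or smoothness classes, that exceeds the cell count.

The closest earlier result is by Hanin and Sellke (2017). By cutting small caps from a convex set, they approximate Lipschitz functions with max–min strings of length $O(\varepsilon^{-(d+1)})$. This already implies the upper bound in the first row. We prove that their exponent is optimal for such strings, and we obtain the optimal, smaller exponent for smoother functions.

Several of our tools are familiar in other settings. Cutting a cap at a farthest point is the standard dentability argument for uniformly convex spaces (Lancien, 1995). Our linear program combines the conditions of Whitney (1934) with a soft margin, in the spirit of von Luxburg and Bousquet (2004). The trade-off between a cap and its set of normals is used in polytope approximation (Dudley, 1974; Arya et al., 2012), and mean width serves as a potential for nested bodies in Bubeck et al. (2020). Our criterion for polytopes is related to the nonconvergence of alternating convex hull decompositions (Tang and Woo, 1991).

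The paper has six sections. Section 2 gives the definitions and relates the algorithm to lists. Section 3 presents the selection strategy, and Section 4 the lower bounds. Section 5 treats narrow networks, and Section 6 discusses the limits of the results. All proofs are in Appendix A.

## 2. Background

### 2.1. Preliminaries

Throughout, $d\ge2$, $Q=[0,1]^d$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, on the parameters $\beta,B$ below, and on the region $A$ when a statement concerns one fixed region.

The classes $X,Y$ are finite and disjoint, with labels $+1$ and $-1$. We write $\kappa(X,Y)$ for the least number of INs added by a run of the specialized algorithm. The output neuron is not counted.

A measurable region $A\subseteq Q$ gives the label $+1$ to its points and $-1$ to the others. We write $\kappa_n(A)$ for the value of $\kappa$ on $n$ independent uniform points of $Q$ labelled in this way. Running times refer to rational inputs.

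### 2.2. Some definitions and properties

**Definition 1.** *A list of length $N$ is a sequence $(H_1,c_1),\dots,(H_N,c_N)$, where $c_i=\pm1$, each $H_i$ is an open or closed halfspace ($\varnothing$ and $\mathbb R^d$ are allowed), and $H_N=\mathbb R^d$. It gives $x$ the label $c_i$ of the first $H_i$ containing $x$. Its remainders and its pieces are the convex sets*
$$K_i=Q\setminus(H_1\cup\dots\cup H_i),\qquad P_i=K_{i-1}\cap H_i .$$
*A list is consistent if it labels all the given patterns correctly.*

**Proposition 2.** *A run that adds $k$ INs gives a consistent list of length at most $k+2$. Its weights can be chosen so that the RDP computes this list almost everywhere on $Q$. Conversely, a consistent list of length $N$ gives, in polynomial time, a run with at most $N$ INs.*

Statements about test error refer to this choice of weights.

**Proposition 3.** *A list of length $N$ that misclassifies $e$ of $n$ patterns can be turned, in polynomial time, into a consistent list of length at most $\min(n,N+2e)$.*

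**Proposition 4.** *Draw $n\ge2$ independent patterns from any distribution on $Q$, labelled by a region. With probability at least $1-1/n$, for every $N$, every consistent list of length $N$ has test error at most $CN\log n/n$.*

**Definition 5.** *Let $1\le\beta\le2$. A function $g:\mathbb R^d\to\mathbb R$ is $(\beta,B)$-smooth if it is $B$-Lipschitz and, when $\beta>1$, differentiable with*
$$|\nabla g(x)-\nabla g(x')|\le B|x-x'|^{\beta-1}.$$
*The class $\mathcal G(\beta,B)$ consists of the regions $\{x\in Q:g(x)>0\}$ for which $g$ is $(\beta,B)$-smooth and*
$$\operatorname{vol}\{x\in Q:|g(x)|\le a\}\le Ba\quad\text{for all }a>0.$$

## 3. Selection strategies

### 3.1. The maximum cardinality strategy

Selecting a largest subset can be worse than optimal by a factor of order $n$, even in the plane and with classes far apart.

**Proposition 6.** *For $m\ge2$, consider the $n=2m+3$ patterns*
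$$X=\{(3,0)\}\cup\{(1,2^{-j}):0\le j\le m\},\qquad Y=\{(0,0)\}\cup\{(2,2^{-j}):1\le j\le m\}.$$
*Then $\kappa(X,Y)\le2$, but the maximum cardinality strategy adds at least $(n-5)/2$ INs.*

### 3.2. A strategy based on a convex priority

Let the patterns be $x_1,\dots,x_n\in Q$, with labels $y_i$, and suppose that both classes occur. Let $\rho_i$ be the distance from $x_i$ to the other class.

The strategy first fits the values $G_i$ and gradients $q_i$ of a function of small curvature whose sign agrees with most labels. It then removes patterns in decreasing order of the priority $|x|^2+|G|$. The level sets of this priority have a ridge along the class boundary. A cut made on one side of the ridge barely reaches the other side.

**Table 1. Selection by convex priority**

For each $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge1/(2n)$, build a list as follows.

1. Minimize $\sum_i\xi_i$ over $G_i\in\mathbb R$, $q_i\in[-1,1]^d$ and $\xi_i\ge0$, subject to
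$$|G_j-G_i-\langle q_i,x_j-x_i\rangle|\le\tfrac12|x_j-x_i|^2,\qquad y_iG_i\ge(2-\xi_i)w^2\qquad\text{for all }i,j.$$
2. Put $J=\{i:\xi_i\le1\}$. For $i\in J$, put
$$F_i=|x_i|^2+y_iG_i,\qquad p_i=2x_i+y_iq_i,\qquad r_i=\max(w,\rho_i/2).$$
3. While some index of $J$ remains, take a remaining $i$ with the largest $F_i$. Append the halfspace $\{x:\langle p_i,x-x_i\rangle\ge-r_i^2\}$ with label $y_i$, and remove the indices of the patterns in it.
4. Append $(\mathbb R^d,+1)$ and apply Proposition 3.

Keep the shortest of these lists and convert it into a run by Proposition 2.

**Theorem 7.** *The strategy of Table 1 runs in polynomial time and has the following properties.*

*(a) If $X,Y\subset Q$ are at distance at least $\gamma$, where $0<\gamma\le1$, it adds at most $C\gamma^{-(d+1)}$ INs.*

*(b) Suppose that the $n$ patterns are independent, with a common density bounded by $B$, and are labelled by a region in $\mathcal G(\beta,B)$. Then the expected number of INs is at most $Cn^{d/(d+\beta)}$, and the expected test error is at most $Cn^{-\beta/(d+\beta)}\log n$.*

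## 4. Lower bounds for every selection strategy

### 4.1. Pieces of small diameter

The cube can be partitioned into $O(D^{-d})$ convex sets of diameter $D$. The next theorem shows that a list needs a factor $1/D$ more pieces to cover even half of the cube with such sets.

**Theorem 8.** *Let $0<D\le1$. In any list of length $N$, the pieces of diameter at most $D$ have total volume at most*
$$C\,(ND^{d+1})^{1-1/d}.$$

We apply this to problems in which every long convex set contains a fixed proportion of each class.

**Theorem 9.**

*(a) For every sufficiently small $\gamma$, there are finite classes $X,Y\subset Q$ at distance at least $\gamma$ with $\kappa(X,Y)\ge c\gamma^{-(d+1)}$.*

*(b) Let $d\ge3$ and $1\le\beta\le2$, and let $B$ be at least a suitable constant depending on $d$. For every large $n$, there is $A\in\mathcal G(\beta,B)$ such that, with probability at least $1-1/n$,*
$$\kappa_n(A)\ge c\,(n/\log n)^{d/(d+\beta)}.$$

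### 4.2. Locked sets

Theorem 9 concerns the worst problem in a class. We now give a finite certificate that one particular problem is expensive.

**Definition 10.** *A point $p$ in the interior of $Q$ is regular for $A$ if there is a $C^2$ function $f$ near $p$, with $f(p)=0$ and $|\nabla f(p)|=1$, such that near $p$ the sets $\{f>0\}$ and $\{f<0\}$ have constant and opposite labels. It is elliptic if $f$ can be chosen with a positive definite Hessian at $p$.*

*A finite nonempty set $\Pi$ of regular points is locked if the tangent hyperplane at each point of $\Pi$ has points of $\Pi$ strictly on both sides.*

For example, the exclusive-or problem on the square has a locked set made of one point on each of its four half-axes.

**Theorem 11.** *Fix a region $A$. For every large $n$, the following bounds hold with probability at least $1-1/n$.*

*(a) If $A$ has a locked set, then $\kappa_n(A)\ge c\,(n/\log n)^{1/2}$.*

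*(b) If $A$ has a locked set of elliptic points, then $\kappa_n(A)\ge c\,(n/\log n)^{d/(d+2)}$.*

**Corollary 12.** *Let $A=\{x\in Q:g(x)>0\}$, where $g$ is $C^2$ and $\nabla g\ne0$ on $Z=\{x\in Q:g(x)=0\}$. Suppose that two connected components of $Z$ lie in the interior of $Q$ and are LS from each other. Then $\mathbb E\,\kappa_n(A)\le Cn^{d/(d+2)}$, and the lower bound of Theorem 11(b) holds.*

Remarks:

- The corollary applies to the union of two disjoint closed balls inside the open cube (boundaries do not affect the sample). Thus smoothness beyond $\beta=2$ does not lower the worst-case exponent.
- A convex region needs only $O(n^{(d-1)/(d+1)})$ INs in expectation. Indeed, it lies within distance $\varepsilon$ of a containing polytope with $O(\varepsilon^{-(d-1)/2})$ facets (Dudley, 1974), and Proposition 3 applies with $\varepsilon=n^{-2/(d+1)}$. A second ball therefore changes the exponent.

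### 4.3. Finite unions of polytopes

The decision regions of RDPs are finite unions of open polytopes. For these regions, locked sets decide the exponent completely.

**Theorem 13.** *Let $A$ be the intersection of $Q$ with a finite union of open polytopes.*

*(a) If $A$ has no locked set, then $\kappa_n(A)\le C$ almost surely, for all $n$.*

*(b) Otherwise, $\mathbb E\,\kappa_n(A)\le C\sqrt n$, and the lower bound of Theorem 11(a) holds.*

## 5. Applications

### 5.1. Height and width

The height of an RDP is its number of neurons. We say that it has *width* $k$ if each neuron reads only the input vector and the $k$ preceding neurons. Width one is the tower architecture of Gallant (1990), also studied by Rojas (2003).

**Corollary 14.** *The least height of a width-one RDP separating $X$ and $Y$ is within constant factors of $\kappa(X,Y)+1$. Hence the size bounds of Theorem 7 and Section 4 hold for it. With width two, height $C\gamma^{-d}$ suffices in the setting of Theorem 7(a), and expected height $Cn^{(d-1)/(d-1+\beta)}$ suffices in the setting of Theorem 7(b).*

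### 5.2. Max–min strings

A max–min string of length one is an affine function. A string of length $N+1$ has the form $\max(\ell,h)$ or $\min(\ell,h)$, where $\ell$ is affine and $h$ is a string of length $N$. On a compact set, a string of length $N$ is computed by a ReLU network with $d+1$ neurons per hidden layer and depth $O(N)$ (Hanin and Sellke, 2017).

**Theorem 15.** *Let $1\le\beta\le2$, and let $\varepsilon$ be sufficiently small. Every $(\beta,1)$-smooth function is uniformly within $\varepsilon$ on $Q$ of a max–min string of length at most $C\varepsilon^{-(d+1)/\beta}$. Some such function requires length at least $c\varepsilon^{-(d+1)/\beta}$.*

The upper bound for $\beta=1$ is that of Hanin and Sellke. For $\beta=2$, the theorem halves the exponent in their depth bound, with the same number of neurons per layer.

## 6. Discussion and concluding remarks

The specialized algorithm always leaves a convex remainder. A convex set cannot be sharply curved everywhere, so most small pieces cut from it are thin. This accounts for the extra dimension. No selection strategy avoids the loss, whereas letting each neuron read two preceding neurons does.

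The results have the following limits.

- The dimension is fixed, and we have not optimized the dependence of the constants on it.
- For random patterns, a power of $\log n$ separates the upper and lower bounds.
- Table 1 is optimal in order for the worst cases of Theorem 9 and for the regions of Corollary 12, up to that factor. We do not claim that it is nearly optimal on every data set, or that it attains the bounds of Theorem 13.
- The lower bounds do not apply to unrestricted RDPs, or to all ReLU networks with $d+1$ neurons per layer.

We leave open the worst-case exponent for $d=2$ and $\beta<2$, and the exponent of an individual saddle-shaped boundary. We also do not know how the maximum cardinality strategy behaves on random samples from smooth problems.

## Appendix A

**Proof of Proposition 2.**

In the specialized algorithm, all unselected patterns have the same added components. A pattern selected at step $j$ differs from them only in the $j$th added component. Hence some affine function $e_j$ of that component equals $1$ on the subset selected at step $j$ and $0$ on all other patterns.

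A hyperplane in the augmented space restricts to an affine test on the unselected patterns. Conversely, adding large multiples of the $e_j$ to an affine test places each previously selected subset on whichever side we wish. It follows that:

- a nonempty one-class subset can be selected exactly when it is LS, in $\mathbb R^d$, from the other unselected patterns;
- the algorithm stops exactly when the unselected parts of the two classes are LS in $\mathbb R^d$.

A run with $k$ steps therefore gives $k$ entries of a list, and two more entries handle the remainder.

Let these halfspaces be $\{\ell_j>0\}$, and let $\ell$ separate the remainder. Let IN $j$ test $\ell_j-M\sum_{i<j}e_i$, and let the output neuron test $\ell+M\sum_ic_ie_i$. For large $M$, this RDP computes the list on $Q$ outside finitely many hyperplanes.

Conversely, take a consistent list. Drop the entries that remove no pattern, and shift the other hyperplanes slightly so that they contain no pattern. Follow the list until the algorithm stops. □

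**Proof of Proposition 3.**

Consider a piece that contains patterns, $e_i$ of which are misclassified. Perturb its halfspace so that it contains the same patterns and these have distinct projections on its normal. For the halfspace $\mathbb R^d$, use any such direction. Adding $(\eta,\eta^2,\dots,\eta^d)$ to the normal achieves this for a small $\eta$ of polynomial bit length.

In the order of their projections, the patterns of the piece form at most $1+2e_i$ runs of equal labels. Remove these runs by parallel halfspaces. Doing this for every piece gives at most $N+2e$ entries, each of which removes a pattern. The last halfspace can be replaced by $\mathbb R^d$. □

**Proof of Proposition 4.**

We use the following bound of Blumer et al. (1989). Suppose that a class induces at most $M$ labellings on any $2n$ points, and that $\varepsilon n\ge8$. Then the probability that some consistent member has error greater than $\varepsilon$ is at most $2M2^{-\varepsilon n/2}$.

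For lists of length $N$, we may take $M=(2(2n+1)^{d+1})^N$. With $\varepsilon=CN\log n/n$ and $C$ large, the probability is at most $2^{-N}/n$. Sum over $N$. □

**Proof of Proposition 6.**

After selecting $(0,0)$ and then $(3,0)$, the remainder is LS. So $\kappa\le2$.

We show by induction that, after $t\le m-1$ steps of the maximum cardinality strategy, only the tops of the two columns have been removed, and their new top heights are $2^{-t}$ and $2^{-t-1}$. Let $t\le m-2$. By the reflection $x_1\mapsto3-x_1$, we may assume that the column of $X$ is the taller one.

The hull of the remaining $X$ meets $x_1=2$ in the heights $[2^{-m-1},2^{-t-1}]$, so it contains the column of $Y$. Thus the algorithm has not stopped, and the only selectable subset of $Y$ is $\{(0,0)\}$.

The hull of the remaining $Y$ meets $x_1=1$ in the heights $[2^{-m-1},2^{-t-2}]$. So only $(3,0)$ and the top two points of the column of $X$ can be selected. The midpoint of $(3,0)$ and either top point lies in the hull of $Y$, so these cannot be selected together.

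A line just above $x_2=2^{-t-2}x_1$ cuts off exactly the top two points. They are therefore the unique largest choice, which completes the induction. The strategy makes at least $m-1=(n-5)/2$ steps. □

**Proof of Theorem 7.**

There are $O(\log n)$ linear programs, and the numbers $r_i^2$ are rational. So the running time is polynomial. Fix $w$. The rest of the proof has four parts.

*1. The linear program discards few patterns.* Suppose that $g$ is $(\beta,B)$-smooth and $y_ig(x_i)\ge0$ for all $i$. Let $g_w=g*\psi_w$, where $\psi_w(z)=w^{-d}\psi(z/w)$ and $\psi$ is a smooth even probability density supported in the unit ball. For some $C_1=C_1(d)\ge1$,
$$|g_w-g|\le Bw^\beta,\qquad|\nabla g_w|\le B,\qquad\|D^2g_w\|\le C_1Bw^{\beta-2}.\tag{1}$$
For $\beta=1$, these follow directly from the Lipschitz bound. For $\beta>1$, the first follows from Taylor's formula, because the linear term cancels. The third follows by integrating $\nabla g(x-z)-\nabla g(x)$ against $\nabla\psi_w(z)$.

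Put $G=w^{2-\beta}g_w/(C_1B)$. Its gradient and Hessian have norm at most $1$. So $G_i=G(x_i)$ and $q_i=\nabla G(x_i)$ satisfy the constraints not involving $\xi$.

Moreover, $y_iG_i\ge-w^2$ for all $i$, and $y_iG_i\ge2w^2$ whenever $|g(x_i)|\ge(2C_1+1)Bw^\beta$. We may take $\xi_i=0$ in the latter case and $\xi_i=3$ otherwise. Hence an optimal solution satisfies
$$n-\#J\le\sum_i\xi_i\le3\,\#\{i:|g(x_i)|<(2C_1+1)Bw^\beta\}.\tag{2}$$

*2. Step 3 labels the patterns of $J$ correctly.* For $i,j\in J$, put $\delta=|x_j-x_i|$ and
$$E_{ij}=F_j-F_i-\langle p_i,x_j-x_i\rangle .$$
Expanding gives
$$E_{ij}=\delta^2+y_i\big(G_j-G_i-\langle q_i,x_j-x_i\rangle\big)+(y_j-y_i)G_j.$$
Since $y_jG_j\ge w^2$, we obtain
$$\tfrac12\delta^2\le E_{ij}\le\tfrac32\delta^2\ \text{ if }y_i=y_j,\qquad E_{ij}\ge\tfrac12\rho_i^2+2w^2>r_i^2\ \text{ if }y_i\ne y_j.\tag{3}$$
If $j$ is removed when $i$ is chosen, then $F_j\le F_i$ and $\langle p_i,x_j-x_i\rangle\ge-r_i^2$. So $E_{ij}\le r_i^2$, and (3) forces $y_j=y_i$.

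*3. Step 3 makes few cuts.* For each $r=2^kw\le\sqrt d$ with $k\ge0$, divide $Q$ into equal cubes of diameter at most $r/2$ and side at least $cr$. Consider the chosen indices that have $r\le r_i<2r$, a given label, and patterns in a given cube.

If $i$ is chosen before $j$, then $x_j$ is outside the halfspace of $i$. By (3),
$$F_j-F_i<-r_i^2+\tfrac38r^2\le-\tfrac58r^2 .$$
Since $|p_i|\le3\sqrt d$, (3) also gives $|F_j-F_i|\le Cr$. There are therefore at most $C/r$ such indices.

Let $m_r$ be the number of cubes containing a pattern with $\rho_i<4r$. The number of cuts is at most
$$C\sum_r m_r/r.\tag{4}$$

*4. Conclusion.* For (a), take $g=\operatorname{dist}(\cdot,Y)-\operatorname{dist}(\cdot,X)$. This function is $(1,2)$-smooth, and $y_ig(x_i)\ge\gamma$. For a power of two $w$ of order $c\gamma$, inequality (2) shows that $J$ contains every index. Since $m_r\le Cr^{-d}$, the bound (4) is at most $C\gamma^{-(d+1)}$. If this $w$ is below the range tried, then $n\le C/\gamma$, and the bound $n$ in Proposition 3 suffices.

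For (b), take $g$ from Definition 5. A pattern with $\rho_i<4r$ is within $4r$ of a zero of $g$. Its cube thus lies in $\{|g|\le5Br\}$, which gives $m_r\le Cr^{1-d}$. So (4) is at most $Cw^{-d}$.

By (2), $\mathbb E(n-\#J)\le Cnw^\beta$. Proposition 3 bounds the expected length by $C(w^{-d}+nw^\beta)$. Take $w$ of order $n^{-1/(d+\beta)}$. The bound on the test error follows from Propositions 2 and 4. □

**Proof of Theorem 8.**

For a nonempty set $K\subseteq Q$, put
$$W(K)=\int_{S^{d-1}}\sup_{x\in K}\langle v,x\rangle\,dv .$$
This is a multiple of the mean width. It is monotone under inclusion and satisfies $0\le W(K)\le C$.

Consider a piece $P_i$ of positive volume and diameter at most $D$, with $K_i\ne\varnothing$. Write the closure of $H_i$ as $\{\langle u,x\rangle\ge b\}$ with $|u|=1$. Let $z$ maximize $\langle u,\cdot\rangle$ on the closure of $P_i$, and put $h_i=\langle u,z\rangle-b$. Each section of $P_i$ perpendicular to $u$ has diameter at most $D$, so
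$$\operatorname{vol}P_i\le h_iD^{d-1}.$$

Let $x\in K_i$. The segment $[z,x]$ meets the cutting hyperplane at a point $x'$ in the closure of $P_i$. Thus $h_i\le|z-x'|\le D$. For every unit vector $v$ with $|v-u|\le h_i/(2D)$,
$$\langle v,z-x'\rangle\ge h_i-|v-u|D\ge h_i/2 .$$
Since $z-x=t(z-x')$ with $t\ge1$, we also have $\langle v,z-x\rangle\ge h_i/2$.

These vectors $v$ have spherical measure at least $c(h_i/D)^{d-1}$. Hence
$$W(K_{i-1})-W(K_i)\ge c\,h_i^d/D^{d-1}.$$
Summing over these pieces gives $\sum h_i^d\le CD^{d-1}$. By Hölder's inequality, their total volume is at most
$$D^{d-1}\sum h_i\le D^{d-1}N^{1-1/d}(CD^{d-1})^{1/d}\le C(ND^{d+1})^{1-1/d}.$$
At most one nonempty piece has $K_i=\varnothing$. If its diameter is at most $D$, its volume is at most $D^d\le D^{(d+1)(1-1/d)}$. □

The next lemma provides the problems used in Theorems 9 and 15.

**Lemma 16.** *In every dimension $d\ge2$, there are a smooth periodic function $\varphi:\mathbb R^d\to[-1,1]$ and constants $c_1,c_2>0$ with the following property. For $0<w\le1/2$, give opposite labels to*
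$$X_w=\{x\in Q:\varphi(x/w)\ge\tfrac12\},\qquad Y_w=\{x\in Q:\varphi(x/w)\le-\tfrac12\}.$$
*Then every list of length at most $c_1w^{-(d+1)}$ misclassifies a part of $X_w\cup Y_w$ of volume at least $c_2$.*

**Proof of Lemma 16.**

Let $S(x)=\sum_{j=1}^d2^j\cos x_j$. Along a line $x+tu$, group the terms according to the frequency $|u_j|$. A group of positive frequency has a nonzero sum, because its largest amplitude exceeds the sum of the others. Constants and sinusoids of distinct positive frequencies are linearly independent on every interval. So $S$ is not constant on any unit segment.

By periodicity and compactness, the oscillation of $S$ on unit segments has a positive lower bound $\omega$. Put $\varphi=\sin(2\pi S/\omega)$. This function takes both values $1$ and $-1$ on every unit segment. It is Lipschitz, so each of $\{\varphi\ge1/2\}$ and $\{\varphi\le-1/2\}$ occupies a fixed fraction of every segment of length at least $1$.

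Let $P$ be a compact convex set containing points $a,b$ with $|a-b|\ge2$. Every point of $\frac12P+\frac14(a+b)$ lies on a chord of $P$ that is parallel to $b-a$ and has length at least $1$. Such chords thus cover at least $2^{-d}$ of the volume of $P$. By Fubini's theorem, each of the two sets occupies a fraction at least $c_0>0$ of $P$.

After rescaling, every piece of diameter greater than $2w$ has a fraction at least $c_0$ of its volume misclassified. By Theorem 8, these pieces cover at least half of $Q$ when $c_1$ is small. Take $c_2=c_0/2$. □

**Proof of Theorem 9.**

(a) Let $\Lambda$ be the Lipschitz constant of $\varphi$, and put $w=\Lambda\gamma$. The sets $X_w,Y_w$ are at distance at least $\gamma$. Draw $n$ uniform points from their union, with $n$ so large that the bound of Proposition 4 is below $c_2$ for $N\le c_1w^{-(d+1)}$. By Lemma 16, with positive probability no list of this length is consistent. Proposition 2 gives the result.

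(b) Write $x=(x',x_d)$, and take $\varphi$ from Lemma 16 in dimension $d-1\ge2$. For $w\le1/2$, put
$$g(x)=x_d-\tfrac12-w^\beta\varphi(x'/w).$$
Its gradient is bounded. Between points at distance $\delta$, the gradient changes by at most
$$Cw^{\beta-1}\min(1,\delta/w)\le C\delta^{\beta-1}.$$
Also, $\operatorname{vol}\{x\in Q:|g|\le a\}\le2a$. So $A=\{x\in Q:g>0\}$ belongs to $\mathcal G(\beta,B)$, with $B$ depending only on $d$.

On each hyperplane $x_d=\frac12+t$ with $|t|<w^\beta/2$, the sets $X_w$ and $Y_w$ have opposite labels. A list restricts to a list on this hyperplane. By Lemma 16 and Fubini's theorem, every list of length at most $c_1w^{-d}$ has error at least $c_2w^\beta$.

Choose $w^{d+\beta}=C'\log n/n$ with $C'$ large. By Proposition 4, with probability at least $1-1/n$, no such list is consistent. Apply Proposition 2. □

**Proof of Theorem 11.**

Put $\alpha=1$ in case (a) and $\alpha=d/2$ in case (b). We prove that every list of length $N$ misclassifies a volume
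$$e\ge cN^{-1/\alpha}.\tag{5}$$
Together with Proposition 4, this forces $N\ge c(n/\log n)^{\alpha/(1+\alpha)}$ for every consistent list. Proposition 2 then gives the theorem.

For $p\in\Pi$, let $f_p$ be as in Definition 10, with a positive definite Hessian in case (b). Put $\nu_p=\nabla f_p(p)$. There are $a>0$ and points $p^+,p^-\in\Pi$ such that
$$\pm\langle\nu_p,p^\pm-p\rangle\ge a\qquad\text{for all }p\in\Pi.$$
Put $\theta=a/(4\sqrt d)$. Choose $R\le a/16$ so small that each ball of radius $2R$ about $p$ lies in $Q$, and on this ball:

- the sign of $f_p$ determines the label;
- $|\nabla f_p-\nu_p|\le\theta/4$;
- in case (b), $D^2f_p\ge\mu I$ for a constant $\mu>0$.

Let $U_p$ be the ball of radius $R$ about $p$. For a small $s>0$, put
$$V_p=\{x\in U_p:0<f_p(x)<s\}.$$
Its volume is at least $cs$.

Let $i^*$ be the first index for which $P_1,\dots,P_{i^*}$ cover at least half the volume of some $V_p$. Fix $i\le i^*$. Then $K_{i-1}$ contains more than half of every $V_p$. Let $e_i$ be the misclassified volume in $P_i$. Call a point of $P_i$ *deep* if its distance from the complement of $H_i$ exceeds $s/\theta$. We bound the volume of $P_i\cap V_p$ in four steps.

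*1. The deep points of $P_i\cap V_p$ have volume at most $2e_i$.* Choose $q\in K_{i-1}\cap V_{p^-}$, and put $T(x)=x+(4s/a)(q-x)$. This map moves points of $Q$ by at most $s/\theta\le R$. For $x\in V_p$ and $z\in[x,T(x)]$,
$$\langle\nabla f_p(z),q-x\rangle\le-a+2R+\theta\sqrt d/4\le-a/2 .$$
Hence $f_p(T(x))<s-2s<0$.

If $x$ is deep, then $T(x)\in H_i$, and $T(x)\in K_{i-1}$ by convexity. So $P_i$ contains both the deep set and its image, and these have opposite labels. For small $s$, the map $T$ keeps at least half of the volume. This proves the claim.

*2. We may assume that the cut is transversal.* If $H_i=\mathbb R^d$, all of $K_{i-1}\cap V_p$ is deep, and step 1 gives $e\ge cs$. Otherwise, suppose that $P_i$ contains a point $x\in V_p$, and let $u$ be the unit normal pointing into $H_i$.

Suppose that $|u-\sigma\nu_p|\le\theta$ for a sign $\sigma$. Then every $z\in U_{p^\sigma}$ satisfies
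$$\langle u,z-x\rangle\ge a-2R-\theta\sqrt d>a/2>s/\theta.$$
So all of $K_{i-1}\cap V_{p^\sigma}$ is deep, and step 1 again gives $e\ge cs$.

The inequality $e\ge cs$ is the one we are aiming for. We may therefore assume that $|u\pm\nu_p|>\theta$ whenever $i\le i^*$ and $P_i$ meets $V_p$.

*3. The other points of $P_i\cap V_p$ have volume at most $Cs^2D^{d-2}$, where $D=\operatorname{diam}(P_i\cap V_p)$.* Let $\pi$ be the orthogonal projection onto $\{u,\nu_p\}^\perp$. The linear map $x\mapsto(\langle\nu_p,x\rangle,\langle u,x\rangle,\pi x)$ has least singular value at least $\theta/\sqrt2$.

Replacing its first component by $f_p$ changes it by a $\theta/4$-Lipschitz function on $U_p$. The resulting map $\Phi$ thus satisfies $|\Phi(x)-\Phi(x')|\ge(\theta/3)|x-x'|$. It sends the points in question into a box with sides $s,\,s/\theta,\,D,\dots,D$. This proves the claim.

*4. In case (b), either $D\le C_2\sqrt s$ or $\operatorname{vol}(P_i\cap V_p)\le2^{d+1}e_i$, where $C_2^2=32/\mu$.* Suppose that $x_1,x_2\in P_i\cap V_p$ are more than $C_2\sqrt s$ apart. For one of them, say $x_1$, at least half the volume of $P_i\cap V_p$ lies at distance more than $C_2\sqrt s/2$ from it. For such a point $x$,
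$$f_p\big((x+x_1)/2\big)\le s-\mu|x-x_1|^2/8<0 .$$
These midpoints lie in $P_i$, have the label opposite to that of $V_p$, and have volume at least $2^{-d-1}\operatorname{vol}(P_i\cap V_p)$. This proves the claim.

In both cases, these steps give
$$\operatorname{vol}(P_i\cap V_p)\le C(e_i+s^{1+\alpha}).$$
Sum over $i\le i^*$, for the $p$ whose set $V_p$ is half covered. We obtain $cs\le Ce+CNs^{1+\alpha}$. Taking $s=c'N^{-1/\alpha}$ with $c'$ small gives $e\ge cs$, which is (5). □

**Proof of Corollary 12.**

After modifying $g$ away from $Q$, compactness shows that $A\in\mathcal G(2,B)$ for some $B$. So Theorem 7 gives the upper bound.

Let $Z_1,Z_2$ be the two components. Choose a unit vector $v$ and $b>0$ with $\langle v,z_2-z_1\rangle\ge b$ for all $z_1\in Z_1$ and $z_2\in Z_2$. Let $p_1$ be a point of $Z_1$ farthest from $o=-Mv$, where $M$ is large. The unit normal $\nu=(p_1-o)/|p_1-o|$ is close to $v$. So $\langle\nu,z_2-p_1\rangle\ge b/2$ for all $z_2\in Z_2$.

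Multiply $g$ by a nonzero constant so that $\nabla g(p_1)=\nu$. The second-order condition for a constrained maximum gives $D^2g(p_1)\ge I/|p_1-o|$ on the tangent space. For large $M'$, the function $f=g+M'g^2$ therefore has a positive definite Hessian near $p_1$, where it has the sign of $g$.

Take another point $p_1'\in Z_1$ very close to $p_1$. Both points are elliptic. By strict convexity of $f$, each lies strictly on the negative side of the other's tangent hyperplane. The set $Z_2$ lies strictly on the positive side of both hyperplanes.

Choose $p_2,p_2'\in Z_2$ in the same way. The four points form a locked set, and Theorem 11(b) applies. □

**Proof of Theorem 13.**

Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions whose zero sets contain all the facets of the polytopes. They divide the interior of $Q$ into open cells, each with a constant label. A *wall* is a relatively open $(d-1)$-dimensional face between two cells with different labels. All points of a wall are regular.

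(a) Every nonempty family of walls contains a wall whose hyperplane has the whole family on one closed side. Otherwise, for each wall of the family, we could choose two points on walls of the family, strictly on opposite sides of its hyperplane. These points would form a locked set.

We can therefore order the walls as $W_1,\dots,W_k$ so that the hyperplane of $W_j$ has $W_j,\dots,W_k$ on one closed side. Let $H_j$ be the opposite open halfspace, and let $H_{k+1}=\mathbb R^d$.

The interior of the piece $P_j$ misses $W_j,\dots,W_k$ by construction. It also misses the earlier walls, which lie in the boundaries of earlier halfspaces. A convex open set that meets no wall has a constant label almost everywhere, because a generic segment in it passes between cells only through $(d-1)$-dimensional faces. So a list of length $k+1$ is correct almost everywhere, and Proposition 2 applies.

(b) Only the upper bound remains. Put $F=\sum_j|\ell_j|$. For each cell $\sigma$, let $F_\sigma$ be the signed sum of the $\ell_j$ that equals $F$ on $\sigma$.

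Fix $0<\delta\le1$. Let $t$ run downwards through the multiples of $\delta$, from the first one above $\max_QF$ to $0$. At each level, append the halfspaces $\{F_\sigma\ge t\}$, each with the label of its cell $\sigma$. End with any default entry. This list has length at most $C/\delta$.

Suppose that a point $x$ of some cell is first caught by $\{F_\sigma\ge t\}$. It was not caught at an earlier level, so $F(x)<t+\delta$, and hence $F(x)-F_\sigma(x)<\delta$. This difference is twice the sum of the $|\ell_j(x)|$ whose signs disagree with $\sigma$. Thus either $x\in\sigma$, or $|\ell_j(x)|<\delta/2$ for some $j$.

The misclassified volume is therefore at most $C\delta$. Propositions 2 and 3, with $\delta=n^{-1/2}$, give $\mathbb E\,\kappa_n(A)\le C\sqrt n$. □

**Proof of Corollary 14.**

We may take the outputs of neurons to be $0$ and $1$. In width one, the last neuron tests $\ell(x)+az>0$, where $z$ is the preceding output. It gives $1$ on the halfspace $\ell+\min(0,a)>0$ and $0$ on the halfspace $\ell+\max(0,a)\le0$. On the rest of the space it equals $z$ if $a>0$, and $1-z$ if $a<0$. By induction, height $h$ gives a list of length at most $2h+1$.

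Conversely, read a consistent list backwards, writing its halfspaces as $\{\ell_i>0\}$ with $\ell_i\ne0$ on the patterns. For large $M$, use the test $\ell_i+Mz>0$ if $c_i=1$, and the test $-\ell_i-M(1-z)>0$ if $c_i=-1$. This gives a width-one RDP with one neuron per entry. Proposition 2 proves the first assertion.

In width two, let the odd neurons compute a running conjunction of halfspace tests, which can be restarted. Let the even neurons carry the current label. When a conjunction is complete, the next even neuron can overwrite the label if that conjunction holds. Thus $O(d)$ neurons can assign any label to a box, or to a box cut by one halfspace, while leaving all other labels unchanged.

For classes at distance $\gamma$, use a grid of $C\gamma^{-d}$ boxes of diameter less than $\gamma$, with no pattern on their boundaries.

For a region in $\mathcal G(\beta,B)$, repeatedly subdivide the dyadic cubes that meet $\{g=0\}$, until their side is $w$. As in the proof of Theorem 7, at most $Cr^{1-d}$ cubes of side $r$ meet this set. So there are at most $Cw^{1-d}$ cubes in all.

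In each final cube meeting $\{g=0\}$, use the sign of the first-order Taylor polynomial of $g$ at its centre, or of the value at its centre if $\beta=1$. Errors occur only where $|g|\le Cw^\beta$. Correct each misclassified pattern with one tiny box. The expected height is at most $C(w^{1-d}+nw^\beta)$. Take $w$ of order $n^{-1/(d-1+\beta)}$. □

**Proof of Theorem 15.**

*Lower bound.* The function $\max(\ell,h)$ is positive where $\ell>0$, and elsewhere it is positive exactly when $h$ is. Similarly, $\min(\ell,h)$ is nonpositive where $\ell\le0$, and elsewhere it is positive exactly when $h$ is. So the set on which a string of length $N$ is positive is described by a list of length $N+1$.

For a small constant $c_3$, the function $f=c_3w^\beta\varphi(x/w)$ is $(\beta,1)$-smooth. A string that approximates it within $\varepsilon=c_3w^\beta/4$ has the correct sign on $X_w\cup Y_w$. Lemma 16 gives $N+1>c_1w^{-(d+1)}$.

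*Upper bound.* By (1) and a rescaling, it suffices to approximate a function $G$ with $\|D^2G\|\le1$ within $w^2$, using length $Cw^{-(d+1)}$. The error for the original function is then at most $(1+C_1)w^\beta$.

Put $L_0=Q$. While $L_{i-1}\ne\varnothing$, choose $x_i\in L_{i-1}$ of largest norm, and put
$$b_i(x)=\langle x_i,x_i-x\rangle,\qquad L_i=L_{i-1}\cap\{b_i\ge w^2/2\}.$$
If $j>i$ and $|x_j-x_i|\le w/2$, then $|x_j|^2\le|x_i|^2-\frac34w^2$. As in the proof of Theorem 7, a cube of diameter $w/2$ thus contains at most $C/w$ of the chosen points. The process stops after $N\le Cw^{-(d+1)}$ steps.

On $L_{i-1}$ we have $|x|\le|x_i|$, and so $\frac12|x-x_i|^2\le b_i(x)$. Let $T_i$ be the affine Taylor polynomial of $G$ at $x_i$. Then
$$T_i-b_i\le G\le T_i+b_i\qquad\text{on }L_{i-1}.$$
Define $h_{N+1}=0$ and
$$h_i=\max\big(T_i-b_i,\ \min(T_i+b_i,\ h_{i+1})\big).$$
On $L_{i-1}\setminus L_i$, both $h_i$ and $G$ lie in an interval of length $2b_i<w^2$. On $L_i$, the value $h_i$ is the projection of $h_{i+1}$ onto an interval containing $G$, so $|h_i-G|\le|h_{i+1}-G|$.

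By backward induction, the string $h_1$, of length $2N+1$, is within $w^2$ of $G$ on $Q$. □
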